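\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\lVert #1\rVert}

\title{Recording a Spike Train without Delay:\\ A Threshold at Two Bits per Spike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic, synchronous threshold networks with one input neuron that turn a spike train into a persistent firing pattern, whenever the train happens to stop. Lynch and Wang showed that counting $T$ spikes takes $O(\log T)$ neurons with one step of delay (time $1$) and at least $T$ neurons with none (time $0$). They also proposed recording whole spike patterns, using $O(K\log T)$ neurons and time $1$ for $K$ spikes in $T$ steps.

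We determine the cost of recording, including the leading constant. Suppose that the spike counts in bins of fixed width form a stationary ergodic process with mean $r>0$ and entropy rate $H$, and allow a fixed failure probability in $(0,1)$. Recording $n$ bins takes $Hn+o(n)$ neurons in time $1$ and $Rn+o(n)$ neurons in time $0$. Here $R=H$ if $H\geq 2r$. Otherwise $R>H$, and $R$ is the solution in $[r,2r)$ of $R\,h(r/R)=H$, where $h$ is the binary entropy. So removing the delay is asymptotically free exactly when the train carries at least two bits per spike. In the worst case, all trains with at most $K$ spikes in $T$ steps can be recorded in time $0$ with the optimal $(1+o(1))\log_2\binom{T}{\leq K}$ neurons as $K\to\infty$. The main tool is an asymptotically tight condition for embedding a tree of bounded degree in the Boolean lattice level by level.
\end{abstract}

\section{Introduction}
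A spike train arrives one event at a time, but a circuit that acts on it may need all of it at once. Some group of neurons must then hold what has been seen so far as a steady pattern of activity. The information in a spike train is commonly measured in bits per spike \cite{RWRB}, and one would like to know how this quantity determines the number of neurons needed. The answer also depends on how soon after the last spike the pattern has to be ready.

Lynch and Wang \cite{LW} studied this translation from temporal to spatial information for two counting problems. Their networks count up to $T$ with $O(\log T)$ neurons in time $1$, which means that the output settles one step after the last spike can first affect it. They proved that time $0$ requires $T$ neurons. In their discussion they proposed recording an arbitrary pattern of $K$ spikes, and observed that one counter per interval does this in time $1$ with $O(K\log T)$ neurons. This leaves two questions. How few neurons can record a spike pattern? And which inputs make the last step of delay expensive to remove?

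In this paper we answer both questions up to lower order terms for three kinds of input: stationary ergodic sources, trains with at most $K$ spikes (as $K\to\infty$), and repertoires that are closed under taking windows. The argument of Lynch and Wang shows that in time $0$ each spike permanently switches on an output neuron. A train with $k$ spikes must therefore be represented by a word with at least $k$ ones, and counting such words gives a lower bound. Our main result is that this bound is attained for all three kinds of input. The threshold of two bits per spike then has a simple meaning. About half the bits of a perfectly compressed record are ones, and there must be a one for every spike.

The difficulty is in the construction. A good compression code looks at a long block of input before it writes anything. A time $0$ network cannot wait: it has to write at every spike, it can never erase, and its output has to identify the whole past at every moment. We show that a block code whose codewords contain enough ones can still be made to work under these rules, at a cost of a factor $1+\eps$ in length. The constants in the construction are large and the networks do not tolerate noise, so the results describe the limits of the model and are not a proposal for a biological circuit.

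Section~\ref{sec:model} recalls the model, Section~\ref{sec:problem} defines the recording problem, and Section~\ref{sec:main} states the theorems.

\subsection{Model}\label{sec:model}
We use the model of \cite{LW}. A network has one input neuron $x$. Every other neuron $z$ is silent at time $0$ and follows the rule
\[
z^{(t+1)}=\Theta\Big(\sum_{v}\omega_{vz}\,v^{(t)}-\vartheta_z\Big),
\]
where the sum is over all neurons, the weights $\omega_{vz}$ and thresholds $\vartheta_z$ are real, and $\Theta(u)$ is $1$ for $u>0$ and $0$ otherwise. Some $m$ of the non-input neurons are outputs, and $y^{(t)}\in\{0,1\}^m$ is their state at time $t$.

We write $\log$ for the logarithm to base $2$ and $h$ for the binary entropy function. We put $\binom{m}{\geq k}=\sum_{j\geq k}\binom mj$ and define $\binom m{\leq k}$ likewise. A word $w$ has length $|w|$, and $\wt w$ is the sum of its entries.

\subsection{Problem Statement}\label{sec:problem}
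A \emph{train} is an input sequence $x^{(0)},x^{(1)},\dots$ with finitely many spikes. It has length $T$ if it has no spikes at times $t\geq T$. For any input sequence $x$, let $x|t$ be the train obtained by deleting all spikes at times $t$ and later.

Fix a bin width $\Delta\geq1$ and let $A=\{0,\dots,\Delta\}$. The \emph{pattern} $\pi(x)$ is the sequence of spike counts of $x$ in the bins $[0,\Delta),[\Delta,2\Delta),\dots$. We identify a word in $A^n$ with the pattern obtained by appending zeros. For $\Delta=1$ the pattern gives the exact spike times, and for large $\Delta$ it is a sequence of firing rates.

Let $\X$ be a finite set of trains. A network \emph{records $\X$ in time $d$} if there is an injective map
\[
F:\{\pi(x|t): x\in\X,\ t\geq0\}\to\{0,1\}^m
\]
such that, for every $x\in\X$ and $t\geq 0$, the output on input $x|t$ satisfies
\[
y^{(s)}=F(\pi(x|t))\qquad\text{for all }s\geq t+d.
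\]
Let $N_d(\X)$ be the least total number of neurons in such a network. It is nonincreasing in $d$.

The network is thus required to answer whenever the input stops. This is the setting of the lower bounds in \cite{LW}. If $\Delta=T$ and $\X$ consists of all trains of length $T$, then recording $\X$ in time $d$ is the same as solving their total spikes counting problem TSC$(t)$ in time $d$ for all $t\leq T$.

\subsection{Main Theorems}\label{sec:main}
For $r>0$ and $H\geq0$, define
\[
R(H,r)=\begin{cases}H&\text{if }H\geq 2r,\\
\text{the unique }R\in[r,2r)\text{ with }R\,h(r/R)=H&\text{if }H<2r.\end{cases}
\]
In the second case $h(r/R)<1$, so $R(H,r)>H$.

\begin{theorem}\label{thm:ergodic}
Fix $\Delta\geq 1$ and $0<\eta<1$. Let $X$ be a random infinite input sequence whose bin counts form a stationary ergodic process with mean $r>0$ and entropy rate $H$ bits per bin. Let $N_d(n)$ be the minimum of $N_d(\X)$ over all $\X$ that contain $X|n\Delta$ with probability at least $1-\eta$. Then, as $n\to\infty$,
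\[
N_0(n)=R(H,r)\,n+o(n),\qquad N_d(n)=Hn+o(n)\quad\text{for every }d\geq1.
\]
\end{theorem}

For $H=0$ we get $R=r$, which is the cost of one neuron per spike found in \cite{LW}. For an intermediate example, let $\Delta=1$ and let the intervals between spikes be $1$ or $2$ according to fair coin flips. This train carries one bit per spike. It needs asymptotically one neuron per spike in time $1$, and $R(1,1)=1.29\ldots$ neurons per spike in time $0$.

The next theorem allows no failures. It improves the $O(K\log T)$ network of \cite{LW} in both size and time.

\begin{theorem}\label{thm:sparse}
For every $\eps>0$ there is a constant $C$ with the following property. Let $\Delta=1$ and $1\leq K\leq T$, and let $\X$ consist of all trains of length $T$ with at most $K$ spikes. Then, for every $d\geq0$,
\[
\log\binom T{\leq K}\leq N_d(\X)\leq N_0(\X)\leq(1+\eps)\log\binom T{\leq K}+C\log(T+1).
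\]
In particular, $N_0(\X)=(1+o(1))\log\binom T{\leq K}$ as $K\to\infty$, uniformly in $T\geq K$.
\end{theorem}

For a finite set $S$ of patterns, let $M(S)$ be the least integer $m\geq 0$ such that
\[
\big|\{w\in S:\wt w\geq k\}\big|\leq\binom m{\geq k}\qquad\text{for all }k\geq0.
\]
This is the general lower bound for time $0$.

\begin{theorem}\label{thm:lower}
For every $\Delta$ and $\X$, a network that records $\X$ in time $0$ has at least $M(\pi(\X))$ output neurons.
\end{theorem}

Call a sequence of nonempty sets $S_n\subseteq A^n$, $n\geq1$, a \emph{hereditary repertoire} if every contiguous subword of length $\mu$ of a word in $S_n$ belongs to $S_\mu$. Refractory periods and limits on burst length give examples. For all such repertoires the lower bound is tight up to $o(n)$.

\begin{theorem}\label{thm:hereditary}
Fix $\Delta$ and a hereditary repertoire $(S_n)$. Let $\X_n$ consist of all trains with pattern in $S_n$. Then $N_0(\X_n)=M(S_n)+o(n)$.
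\end{theorem}

\section{Recording from a Block Code}\label{sec:construction}
A \emph{block} is a word in $A^\mu$, for some fixed $\mu$. A \emph{block code} is an injective map $c:A^\mu\to\{0,1\}^*$ in which no codeword is a prefix of another. It is \emph{heavy} if $\wt{c(w)}>\wt w$ for every block $w$. To define the \emph{cost} of a train, cut its pattern into blocks $w_1,w_2,\dots$ and add the lengths $|c(w_i)|$ up to and including the last block that contains a spike. This section proves the following theorem.

\begin{theorem}\label{thm:master}
Fix $\Delta$, a block code $c$ and $\eps>0$. For every $L\geq 0$, the set of trains of cost at most $L$ can be recorded in time $1$ with $(1+\eps)L+O(1)$ neurons. If $c$ is heavy, the same holds in time $0$. The implied constant depends only on $\Delta$, $c$ and $\eps$.
\end{theorem}

The construction has three stages. The first embeds a tree in the Boolean lattice. The second applies this to the tree of possible histories of a bounded piece of the input, which gives a finite table of output patterns. The third builds a network that applies the table to one piece after another.

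\subsection{First Stage: Embedding a Tree in the Boolean Lattice}
A \emph{level embedding} of a finite rooted tree in dimension $b$ is an injective map $\varphi$ from its nodes to subsets of $[b]=\{1,\dots,b\}$ such that $|\varphi(v)|$ is the depth of $v$, and $\varphi(u)\subset\varphi(v)$ whenever $v$ is a child of $u$. Let $n_j(v)$ be the number of descendants of $v$ exactly $j$ levels below it. If a level embedding exists, then $n_j(v)\leq\binom{b-i}j$ for every node $v$ of depth $i$. For trees of bounded degree, this condition is asymptotically sufficient.

\begin{lemma}\label{lem:tree}
For every $D\geq1$ and $0<\eps\leq1/2$ there is $b_0$ such that the following holds for all integers $b\geq b_0$ and $0\leq a\leq(1-\eps)b$. Suppose that a rooted tree has height at most $a$, that every node has at most $D$ children, and that
\[
n_j(v)\leq\binom{a-i}{j}\qquad\text{for every node $v$ of depth $i$ and every $j\geq 1$.}
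\]
Then the tree has a level embedding in dimension $b$.
\end{lemma}

\begin{proof}
We embed one level at a time at random, and keep track of how many future nodes are heading towards each subset of $[b]$. Implied constants depend only on $D$ and $\eps$, and $b$ is assumed to be large.

We use a standard form of the Chernoff bound. Let $Z_1,Z_2,\dots$ be finitely many random variables with values in $[0,\sigma]$, revealed in order. Suppose that their conditional expectations given the past are bounded by constants whose sum is at most $\lambda$. Then, for every $\theta>0$,
\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum_k Z_k>\frac{(e^\theta-1)\lambda+3b\sigma}{\theta}\Big]\leq e^{-3b}.
\end{equation}
Indeed, convexity gives $e^{\theta Z_k/\sigma}\leq1+(e^\theta-1)Z_k/\sigma$. Hence $\mathbb E\exp(\theta\sum_k Z_k/\sigma)\leq\exp((e^\theta-1)\lambda/\sigma)$, and Markov's inequality gives \eqref{eq:chernoff}.

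\medskip\noindent\textbf{Parameters:}
For a node $v$ of depth $i$ and $1\leq j\leq a-i$, put $p_j(v)=n_j(v)/\binom{b-i}j$. The hypothesis gives $p_j(v)\leq(a/b)^j$. We also have $n_j(v)\leq D^j$ and $\binom{b-i}j\geq(\eps b/j)^j$. Therefore
\[
p_j(v)\leq\sigma_j:=\min\Big\{(1-\eps)^j,\ \Big(\frac{Dj}{\eps b}\Big)^j\Big\}.
\]
Let $\kappa=\eps/4$ and $\gamma=(1+\kappa)/(1-\kappa)$, so that $\gamma(1-\eps)<1$. Then
\begin{equation}\label{eq:sum}
\sum_{j\geq2}\gamma^j\sigma_j=O(b^{-2}).
\end{equation}
To see this, note that the terms with $j=2,3$ are $O(b^{-2})$, each term with $4\leq j\leq\sqrt b$ is at most $(\gamma D/(\eps\sqrt b))^j$, and each later term is at most $(\gamma(1-\eps))^j$. Define
\[
\lambda_j=\frac{3b}\kappa\sum_{l\geq j}\gamma^{l-j}\sigma_l\quad(j\geq2),
\qquad
\lambda_1=\frac{2b\lambda_2+3b\sigma_1}{\ln b}.
\]
For $j\geq2$ we have $\lambda_j=\gamma\lambda_{j+1}+3b\sigma_j/\kappa$. By \eqref{eq:sum}, $\lambda_2=O(1/b)$, and so $\lambda_1=O(1/\ln b)$.

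We prove by induction on $i\leq a$ that the nodes of depth at most $i$ have a level embedding $\varphi$ satisfying
\begin{equation}\label{eq:invariant}
\sum_{\substack{u\text{ of depth }i\\ \varphi(u)\subset Y}}p_j(u)\leq\lambda_j
\qquad\text{for all $1\leq j\leq a-i$ and all $Y\subseteq[b]$ with $|Y|=i+j$.}
\end{equation}

\medskip\noindent\textbf{Base Case:}
Map the root to $\emptyset$. Then \eqref{eq:invariant} holds because $\sigma_j\leq\lambda_j$ for every $j$.

\medskip\noindent\textbf{Inductive Step:}
Fix an embedding up to depth $i<a$ that satisfies \eqref{eq:invariant}. Go through the nodes of depth $i+1$ in any order. A node $v$ with parent $u$ has $b-i$ \emph{candidates}, the sets obtained by adding one element to $\varphi(u)$. If more than $\kappa(b-i)$ of them are already used, stop the whole process. Otherwise place $v$ on a uniformly random unused candidate. Given the past, each candidate is chosen with probability at most $1/((1-\kappa)(b-i))$.

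First let $|Y|=i+1+j\leq a$ with $j\geq1$. Set $Z_v=p_j(v)$ if $v$ is placed on a subset of $Y$, and $Z_v=0$ otherwise. If $\varphi(u)\not\subset Y$, then $Z_v=0$. If $\varphi(u)\subset Y$, then $j+1$ candidates lie in $Y$, and the conditional expectation of $Z_v$ is at most
\[
\frac{j+1}{(1-\kappa)(b-i)}\cdot\frac{n_j(v)}{\binom{b-i-1}{j}}=\frac1{1-\kappa}\cdot\frac{n_j(v)}{\binom{b-i}{j+1}}.
\]
Over the children of $u$, these bounds add up to $p_{j+1}(u)/(1-\kappa)$. By \eqref{eq:invariant}, their total is at most $\lambda_{j+1}/(1-\kappa)$. Apply \eqref{eq:chernoff} with $\sigma=\sigma_j$. For $j\geq2$ take $\theta=\kappa$ and use $e^\kappa-1\leq\kappa(1+\kappa)$. For $j=1$ take $\theta=\ln b$. In both cases $\sum_vZ_v\leq\lambda_j$, except with probability at most $e^{-3b}$.

Next let $|Y|=i$. Set $Z_v=1$ if $v$ is placed on a superset of $Y$, and $Z_v=0$ otherwise. The conditional expectations are bounded by constants whose sum is at most
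\[
\sum_{\substack{Y'\supset Y\\|Y'|=i+1}}\ \sum_{\substack{u\text{ of depth }i\\ \varphi(u)\subset Y'}}\frac{n_1(u)}{(1-\kappa)(b-i)}\leq\frac{b\lambda_1}{1-\kappa}\leq2b\lambda_1.
\]
Apply \eqref{eq:chernoff} with $\sigma=1$ and $\theta=\ln(1/\lambda_1)$. Except with probability at most $e^{-3b}$,
\[
\sum_vZ_v\leq\frac{5b}{\ln(1/\lambda_1)}\leq\kappa\eps b\leq\kappa(b-i),
\]
where the middle inequality holds for large $b$ because $\lambda_1\to0$.

There are at most $2^b$ sets $Y$ and $2^be^{-3b}<1$, so some outcome satisfies all of these bounds. In that outcome the process does not stop, since stopping at a child of $u$ would violate the bound for $Y=\varphi(u)$. All nodes of depth $i+1$ are therefore placed on distinct sets. The bounds for $|Y|\geq i+2$ are exactly \eqref{eq:invariant} for depth $i+1$.
\end{proof}

\subsection{Second Stage: Labelling Segments}
Let $\ell$ be the greatest length of a codeword of $c$, and let $B$ be a large integer. A \emph{segment} is a sequence of blocks $s=(w_1,\dots,w_q)$ with
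\[
\sum_{i<q}|c(w_i)|<B\leq\sum_{i\leq q}|c(w_i)|.
\]
A segment has at most $B$ blocks, and its codewords have total length less than $B+\ell$. Every pattern splits uniquely into consecutive segments. Exactly one segment, the \emph{silent} one, has no spikes. For any other segment $s$, define $s^-$ as follows: decrease the last nonzero bin count of $s$ by one, append infinitely many zeros, and take the first segment of the resulting pattern. The blocks before the altered one are unchanged, so $s^-$ contains all the remaining spikes.

A \emph{labelling of width $b$} is an injective map $\psi$ from segments to subsets of $[b]$ that sends the silent segment to $\emptyset$. It is \emph{monotone} if $\psi(s^-)\subseteq\psi(s)$ for every non-silent segment $s$.

\begin{lemma}\label{lem:label}
Let $0<\eps\leq1/2$. For all sufficiently large $B$ there is a labelling of width at most $(1+3\eps)B$. If $c$ is heavy, it can be chosen to be monotone.
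\end{lemma}

\begin{proof}
Concatenating the codewords of each segment gives a prefix-free set of distinct binary words of length at most $B+\ell$. So there are at most $2^{B+\ell}$ segments, which proves the first claim.

Now let $c$ be heavy. For a block $w$, form a word $\tau(w)$ over $\{0,1,\dots,\mu\}$ by listing the bin number of each spike of $w$ in nondecreasing order, and then appending zeros until the length is $\wt{c(w)}$. At least one zero is appended, and
\[
|\tau(w)|=\wt{c(w)}\leq|c(w)|\leq\ell.
\]
For a segment $s=(w_1,\dots,w_q)$, put $\tau(s)=\tau(w_1)\cdots\tau(w_q)$. The prefixes of the words $\tau(s)$ form a rooted tree of height at most $B+\ell$, in which every node has at most $\mu+1$ children.

We check the counting hypothesis of Lemma~\ref{lem:tree}. Let $u$ have depth $i$, and let $v$ be a descendant $j$ levels below it. Choose a segment $s$ such that $v$ is a prefix of $\tau(s)$. Cutting at the block boundaries of $\tau(s)$, we can write
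\[
v=u\ \alpha\ \tau(w'_1)\cdots\tau(w'_k)\ \beta,
\]
where $k\geq0$, and $\alpha$ and $\beta$ are possibly empty parts of incomplete blocks. Let $f=|\alpha|+|\beta|\leq2\ell$ and $E=4\ell(\mu+1)$. For a given $f$, the number of pairs $(\alpha,\beta)$ is at most
\[
(f+1)(\mu+1)^f\leq(2(\mu+1))^f\leq\binom Ef.
\]
The binary word $c(w'_1)\cdots c(w'_k)$ has exactly $j-f$ ones. Its length is at most $B+\ell-i$: this is clear if $k=0$, and otherwise the blocks of $s$ before $w'_1$ have codewords of total length at least $i$. Pad the word with zeros to length $B+\ell-i$. It still determines $w'_1,\dots,w'_k$, because $c$ is prefix-free and every codeword contains a one. By Vandermonde's identity,
\[
n_j(u)\leq\sum_f\binom Ef\binom{B+\ell-i}{j-f}\leq\binom{B+\ell+E-i}{j}.
\]
Take $a=B+\ell+E$ and $b=\lceil a/(1-\eps)\rceil$. For large $B$ we have $b\leq(1+3\eps)B$, and Lemma~\ref{lem:tree} gives a level embedding $\varphi$ in dimension $b$.

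Let $\nu(s)$ be $\tau(s)$ with its trailing zeros removed, and define $\psi(s)=\varphi(\nu(s))$. The silent segment gets $\emptyset$. The word $\nu(s)$ determines $s$. Reading from the left, the initial run of nonzero letters, possibly empty, identifies the first block and hence the number of zeros to skip before the next block. Continuing in this way recovers all blocks up to the last spike. The later blocks are silent, and their number is fixed by the definition of a segment. Thus $\psi$ is injective.

Finally, $\nu(s^-)$ is obtained from $\nu(s)$ by deleting the last letter and then any trailing zeros. It is therefore an ancestor of $\nu(s)$, so $\psi$ is monotone.
\end{proof}

\subsection{Third Stage: Recording Network}
A \emph{signal} is an affine function of the current states of the non-input neurons that takes only the values $0$ and $1$ in every execution. A neuron can use a signal as if it were a presynaptic neuron, by absorbing the coefficients into its weights and threshold. The next lemma is the classical simulation of a finite automaton \cite{Min}.

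\begin{lemma}\label{lem:automaton}
Consider a deterministic automaton with $Q$ states that reads at most two bits per step, each of them $x$ or a signal. Let $q(t)$ be its state before it reads the bits of time $t$. With at most $4Q$ additional neurons, the indicator of any condition on $q(t)$ is a signal at time $t$. The indicator of any condition on $q(t)$ and the bits read at time $t$ is a signal at time $t+1$, and this signal is $0$ at time $0$.
\end{lemma}

\begin{proof}
For each state $q$ and each value $a$ of the bits, take a neuron $v_{q,a}$. For a state $q'$, let $\chi_{q'}$ be the sum of the $v_{q,a}$ over the transitions $(q,a)$ that lead to $q'$. If $q'$ is the initial state, add $1-\sum_{q,a}v_{q,a}$ to this sum. Let $v_{q,a}$ fire when, at the previous step, $\chi_q=1$ and the bits were $a$. This is a conjunction, and hence a threshold rule.

At time $0$ all the $v_{q,a}$ are silent, so the $\chi_q$ indicate the initial state. By induction, exactly one $v_{q,a}$ fires at each time $t+1$, namely the one for the transition taken at time $t$, and the $\chi_q$ indicate $q(t+1)$. The required signals are sums of the $\chi_q$ or of the $v_{q,a}$.
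\end{proof}

\begin{lemma}\label{lem:network}
Given a labelling $\psi$ of width $b$ and an integer $G\geq1$, the set of trains whose spikes all lie in their first $G$ segments can be recorded in time $1$ with $Gb+O(\sqrt G)$ neurons. If $\psi$ is monotone, the same holds in time $0$. The implied constant does not depend on $G$.
\end{lemma}

\begin{proof}
For the pattern of such a train, with segments $s_0,s_1,\dots$, define
\[
F=(\psi(s_0),\dots,\psi(s_{G-1})).
\]
This map is injective. We use output neurons $y_{g,i}$ for $0\leq g<G$ and $i\in[b]$.

Let $g(t)$ be the number of the segment that contains time $t$, and let $q(t)$ be the string of input bits from the start of that segment up to time $t-1$. Both depend only on the input before time $t$. In particular, our set of trains is closed under truncation. The string $q(t)$ has length less than $B\mu\Delta$. Together with $x^{(t)}$, it determines $q(t+1)$ and $g(t+1)-g(t)$. It also determines the segment $s(t)$ that would result from a spike at time $t$ followed by silence.

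If $x^{(t)}=0$, then $x|t$ and $x|(t+1)$ are equal. If $x^{(t)}=1$, their sequences of segments differ only in position $g(t)$, which changes from $s(t)^-$ to $s(t)$. So the task at a spike is to write $\psi(s(t))$ into group $g(t)$ of the outputs.

Let $P=\lceil\sqrt G\rceil$. Apply Lemma~\ref{lem:automaton} to the two automata with states
\[
(q(t),\ g(t)\bmod P)\qquad\text{and}\qquad(q(t),\ g(t)\bmod(P+1)).
\]
This takes $O(\sqrt G)$ neurons. At a spike we have $g(t)<G\leq P(P+1)$, so the two residues determine $g(t)$. Now fix $g$ and $i$.

\medskip\noindent\textbf{Time 0:}
Let $\alpha^{(t)}$ indicate that $g(t)\equiv g\pmod P$ and $i\in\psi(s(t))$. Let $\beta^{(t)}$ indicate that $g(t)\equiv g\pmod{P+1}$. Both are signals at time $t$. Use the rule
\[
y_{g,i}^{(t+1)}=\Theta\big(3y_{g,i}^{(t)}+x^{(t)}+\alpha^{(t)}+\beta^{(t)}-2.5\big).
\]
A firing output keeps firing. A silent one starts exactly when $x^{(t)}=1$, $g(t)=g$ and $i\in\psi(s(t))$. At a spike, group $g(t)$ therefore becomes $\psi(s(t)^-)\cup\psi(s(t))$, which equals $\psi(s(t))$ by monotonicity. By induction, $y^{(t)}=F(\pi(x|t))$ for all $t\geq0$.

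\medskip\noindent\textbf{Time 1:}
Let $\alpha_+$ indicate that $x^{(t)}=1$, $g(t)\equiv g\pmod P$ and $i\in\psi(s(t))$. Define $\alpha_-$ in the same way with $i\notin\psi(s(t))$, and define $\beta_+,\beta_-$ with $P+1$ in place of $P$. These are signals at time $t+1$, and they vanish at time $0$. Use the rule
\[
y_{g,i}^{(t+2)}=\Theta\big(3y_{g,i}^{(t+1)}+\alpha_++\beta_+-\alpha_--\beta_--1.5\big).
\]
If $x^{(t)}=1$ and $g(t)=g$, the four signals contribute $2$ or $-2$, and the neuron fires exactly when $i\in\psi(s(t))$. Otherwise they contribute $-1$, $0$ or $1$, and the neuron keeps its state. Since $y^{(1)}=0$, induction gives $y^{(t+1)}=F(\pi(x|t))$ for all $t\geq0$.

\medskip
Applied to a truncated input, these two identities are the definition of recording in time $0$ and in time $1$.
\end{proof}

\subsection{Wrap up}
\begin{proof}[Proof of Theorem~\ref{thm:master}]
We may assume $\eps\leq1/2$. Fix $B$ and a labelling from Lemma~\ref{lem:label}. If a train of cost at most $L$ has a spike in segment number $g$, the preceding segments contribute at least $gB$ to its cost. So all its spikes lie in the first $G=\lfloor L/B\rfloor+1$ segments. The network of Lemma~\ref{lem:network} has at most
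\[
(L/B+1)(1+3\eps)B+O(\sqrt{L+1})\leq(1+4\eps)L+O(1)
\]
neurons. Replacing $\eps$ by $\eps/4$ finishes the proof.
\end{proof}

\section{Choosing the Block Code}\label{sec:codes}
We now derive the upper bounds in the main theorems. All our heavy codes come from one lemma.

\begin{lemma}\label{lem:heavy}
Given a partition of $A^\mu$ into at most $2^e$ classes, where $e$ is an integer, there is a heavy block code in which every block in a class $S$ has a codeword of length $1+e+M(S)$. Moreover, $M(S)\leq\mu\Delta$.
\end{lemma}

\begin{proof}
List both $S$ and $\{0,1\}^{M(S)}$ in order of nonincreasing $\wt\cdot$, and match the $i$th block with the $i$th binary word. If that block has $k$ spikes, then $i\leq\binom{M(S)}{\geq k}$, so its partner exists and has at least $k$ ones. The codeword consists of a $1$, then $e$ bits naming the class, then the partner. This code is prefix-free and heavy. For the last claim, write each bin count as $\Delta$ bits with that many ones. This is an injection into $\{0,1\}^{\mu\Delta}$ that preserves $\wt\cdot$.
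\end{proof}

For real $m>0$ and $0\leq k\leq m$, let $\Phi(m,k)=m\,h(\max\{k/m,1/2\})$. For integers, the usual entropy estimates for binomial coefficients give
\begin{equation}\label{eq:binomial}
\frac{2^{\Phi(m,k)}}{m+1}\leq\binom m{\geq k}\leq2^{\Phi(m,k)}.
\end{equation}
For $r>0$, the function $R\mapsto\Phi(R,r)$ increases continuously and strictly from $0$ to $\infty$ on $[r,\infty)$, and $R(H,r)$ is the point where it equals $H$. Since $R(H,r)=r\,R(H/r,1)$, the function $R$ is continuous and homogeneous of degree one.

\subsection{Random Trains}\label{sec:random}
In the setting of Theorem~\ref{thm:ergodic}, let $W_n$ be the word of the first $n$ bin counts and let $P_n$ be its law. The Shannon--McMillan--Breiman theorem and the ergodic theorem \cite{CT} state that
\begin{equation}\label{eq:aep}
-\tfrac1n\log P_n(W_n)\to H\qquad\text{and}\qquad\tfrac1n\wt{W_n}\to r\qquad\text{in probability.}
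\end{equation}

\begin{lemma}\label{lem:ergodic}
We have $\limsup_n N_0(n)/n\leq R(H,r)$ and $\limsup_n N_1(n)/n\leq H$.
\end{lemma}

\begin{proof}
Fix $0<\xi<1$ and put $R'=R(H+\xi,r+\xi)+\xi$. By \eqref{eq:aep}, for all large $\mu$ there is a set $S\subseteq A^\mu$ of probability at least $1-\xi\eta$ with at most $2^{(H+\xi)\mu}$ blocks, each having at most $k=\lfloor(r+\xi)\mu\rfloor$ spikes. Let $m=\lceil R'\mu\rceil$. As $\mu\to\infty$,
\[
\Phi(m,k)/\mu\to\Phi(R',r+\xi)>H+\xi.
\]
For large $\mu$, \eqref{eq:binomial} therefore gives $|S|\leq\binom m{\geq k}$, and hence $M(S)\leq m$. Fix such a $\mu$ with $\mu\geq3/\xi$.

Apply Lemma~\ref{lem:heavy} to $S$ and its complement. Codewords have length at most $(R'+\xi)\mu$ on $S$, and at most $3\mu\Delta$ elsewhere. By stationarity and Markov's inequality, with probability at least $1-\eta$ at most a $\xi$ fraction of the first $\lfloor n/\mu\rfloor$ blocks lie outside $S$. In that event $X|n\Delta$ has cost at most $(R'+\xi+3\Delta\xi)n+O(1)$. Apply Theorem~\ref{thm:master}, and let $\eps$ and $\xi$ tend to $0$.

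For time $1$ the code need not be heavy. Use one bit to indicate membership in $S$, followed by $\lceil(H+\xi)\mu\rceil$ bits for a block in $S$ and $\mu\Delta$ bits for any other block. The same argument gives the second bound.
\end{proof}

\subsection{Hereditary Repertoires}
\begin{lemma}\label{lem:hereditary}
In the setting of Theorem~\ref{thm:hereditary}, $\limsup_n N_0(\X_n)/n\leq\liminf_\mu M(S_\mu)/\mu$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:heavy} to $S_\mu$ and its complement. Every complete block of a word in $S_n$ lies in $S_\mu$, so every train in $\X_n$ has cost at most $(M(S_\mu)+2)n/\mu+O(1)$. By Theorem~\ref{thm:master}, the upper limit is at most $(M(S_\mu)+2)/\mu$ for every $\mu$.
\end{proof}

\subsection{Trains with at Most $K$ Spikes}
Blocks of a fixed length are wasteful when $K/T$ tends to $0$. In that range we use the representation of Elias and Fano \cite{Eli,Fan}, which can be written one spike at a time.

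\begin{lemma}\label{lem:ef}
For $\Delta=1$ and $1\leq K\leq T/2$, the trains of length $T$ with at most $K$ spikes can be recorded in time $0$ with $K\log(T/K)+O(K+\log T)$ neurons.
\end{lemma}

\begin{proof}
Let $a=\lceil\log(T/K)\rceil\geq1$. The outputs form $K$ registers of $a$ neurons each and one array of $2K$ neurons. Number the spikes from $0$. If spike $i$ occurs at time $t$, it writes the binary digits of $t\bmod2^a$ into register $i$ and switches on position $\lfloor t/2^a\rfloor+i<2K$ of the array. These positions increase strictly with $i$, so the outputs determine all the spike times.

The digits $z_0,\dots,z_{a-1}$ of $t\bmod2^a$ can be made signals with $2a$ neurons. Put $z_j=u_j-v_j$, where
\[
u_j^{(t+1)}=\Theta\Big(jz_j^{(t)}+\sum_{l<j}z_l^{(t)}-j+\tfrac12\Big),\qquad
v_j^{(t+1)}=\Theta\Big(\sum_{l\leq j}z_l^{(t)}-j-\tfrac12\Big).
\]
These are the disjunction and the conjunction of $z_j$ with the carry $z_0\wedge\dots\wedge z_{j-1}$, so their difference is the next value of the digit. One more neuron fires when the digits spelled $2^a-2$ at the previous step, that is, at the times $t\equiv-1\pmod{2^a}$.

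Let $i(t)$ be the number of spikes before time $t$. Two automata that read $x$ and this last neuron can maintain $i(t)\bmod K$ and $(\lfloor t/2^a\rfloor+i(t))\bmod2K$, respectively. By Lemma~\ref{lem:automaton} they need $O(K)$ neurons. Each output has to start firing when $x$ and at most two signals are all $1$, and then keep firing. The time $0$ rule in the proof of Lemma~\ref{lem:network} does this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Write $I=\log\binom T{\leq K}$. The lower bound holds because $F$ is injective. For the upper bound, choose $\delta=\delta(\eps)\in(0,1/2]$ small. If $K\leq\delta T$, then $I\geq K\log(T/K)\geq K\log(1/\delta)$, so Lemma~\ref{lem:ef} uses at most $(1+\eps)I+O(\log T)$ neurons.

Suppose that $K>\delta T$. Let $h^*(p)=h(\min\{p,1/2\})$, which is concave and nondecreasing. Partition $\{0,1\}^\mu$ according to the number $k$ of spikes. We claim that the class $S$ with $k$ spikes has
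\[
M(S)\leq\mu h^*(k/\mu)+2.
\]
For $k\geq\mu/2$ this follows from $M(S)\leq\mu$. For $k<\mu/2$, put $m=\lceil\mu h(k/\mu)\rceil+1$. Since $h(p)\geq2p$ on $[0,1/2]$, we have $k\leq m/2$. Hence $\binom m{\geq k}\geq2^{m-1}\geq\binom\mu k$, which proves the claim.

By Lemma~\ref{lem:heavy} and Jensen's inequality, there is a heavy code under which every train in $\X$ has cost at most
\[
\lceil T/\mu\rceil\big(\mu h^*(K/T)+\log(\mu+1)+4\big).
\]
Choose $\mu=\mu(\eps)$ with $\log(\mu+1)+4\leq\eps\mu h^*(\delta)$. The cost is then at most $(1+\eps)Th^*(K/T)+O(1)$. By \eqref{eq:binomial} with $m=T$ and $k=T-K$, we have $Th^*(K/T)\leq I+\log(T+1)$. Theorem~\ref{thm:master} now gives the stated bound, after rescaling $\eps$.

For the last assertion, $I\geq K_0\log(T/K_0)$ for every fixed $K_0\leq K$. Thus $I/\log(T+1)\to\infty$ as $K\to\infty$, uniformly in $T\geq K$.
\end{proof}

\section{Lower Bounds}
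The first half of the next proof is the monotonicity argument of Lynch and Wang \cite{LW}. They apply it to one uninterrupted burst. We apply it to every train and then count the available outputs.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x\in\X$, and let $Y_t$ be the set of outputs that fire in $F(\pi(x|t))$. All outputs are silent at time $0$, so $Y_0=\emptyset$. If $x^{(t)}=0$, then $Y_{t+1}=Y_t$.

If $x^{(t)}=1$, compare the executions on $x|t$ and on $x|(t+1)$. Their non-input neurons agree up to time $t$. At time $t+1$, their sets of firing outputs are $Y_t$ and $Y_{t+1}$. In that step, the potential of an output $z$ in the second execution is its potential in the first plus $\omega_{xz}$. So $z$ can enter the set only if $\omega_{xz}>0$, and can leave it only if $\omega_{xz}<0$. An output that has entered therefore never leaves, and $Y_t\subseteq Y_{t+1}$. The inclusion is strict because $F$ is injective.

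It follows that $F(\pi(x))$ has at least $\wt{\pi(x)}$ ones. For every $k$, the map $F$ thus injects the patterns in $\pi(\X)$ with at least $k$ spikes into a set of size $\binom m{\geq k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hereditary}]
Theorem~\ref{thm:lower} gives $N_0(\X_n)\geq M(S_n)$. With Lemma~\ref{lem:hereditary}, this shows that $N_0(\X_n)/n$ and $M(S_n)/n$ converge to the same finite limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
The upper bounds follow from Lemma~\ref{lem:ergodic} and from $N_d\leq N_1$ for $d\geq 1$. For the lower bounds, fix $0<\xi<r$ and put $H'=\max\{H-2\xi,0\}$ and $k=\lceil(r-\xi)n\rceil$. Let $\X$ contain $X|n\Delta$ with probability at least $1-\eta$. By \eqref{eq:aep}, the words $w\in A^n\cap\pi(\X)$ with $\wt w\geq k$ and $P_n(w)\leq2^{-(H-\xi)n}$ have total probability at least $1-\eta-o(1)$, uniformly in $\X$. For large $n$ there are at least $2^{H'n}$ of them.

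A network with $m$ outputs that records $\X$ in any time $d$ must therefore have $m\geq H'n$. If $d=0$, Theorem~\ref{thm:lower} and \eqref{eq:binomial} give $m\geq k$ and $\Phi(m,k)\geq H'n$. Hence
\[
m\geq R(H'n,k)=n\,R(H',k/n).
\]
Let $n\to\infty$ and then $\xi\to0$.
\end{proof}

\section{Discussion and Future Directions}
The closest work is that of Lynch and Wang \cite{LW}, from which we take the model, the proposal to record spike patterns, and the monotonicity argument. Their exponential gap between time $0$ and time $1$ occurs for counting, where $T$ spikes convey only about $\log T$ bits. Theorem~\ref{thm:ergodic} shows how the gap closes as the information per spike grows, and that it vanishes to first order at two bits. Hitron and Parter \cite{HP} give exact and approximate neural counters and timers. Their networks keep a count or measure a duration, and do not record the pattern.

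The outputs of a time $0$ network form a write-once memory in the sense of Rivest and Shamir \cite{RS}. The constant $R(1,1)=1.29\ldots$ also appears in their work, as the cost per bit of writing such a memory twice. The nearest coding results we know are the trajectory codes of Jiang, Langberg, Schwartz and Bruck \cite{JLSB}. They store data that move along the edges of a given graph, and their worst-case bounds are optimal up to constant factors. In our problem the entire history must remain readable, and the leading constant is the quantity of interest. Lemma~\ref{lem:tree} is what provides that constant.

Several other ingredients are classical. Cutting the input into segments of nearly equal code length follows variable-to-fixed length coding \cite{Tun}. The automaton simulation is Minsky's \cite{Min}, and the representation in Lemma~\ref{lem:ef} is due to Elias and Fano \cite{Eli,Fan}. Embeddings of trees in hypercubes have been studied extensively, for example in \cite{BCLR}. There an edge of the tree may be stretched and may go up or down in the cube, whereas in a level embedding each edge goes up by exactly one step.

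Some assumption on the set of trains is needed for Theorem~\ref{thm:lower} to be tight. Take $\Delta=1$ and consider a burst of $K$ spikes followed by one more spike at any of $2^K$ times. By \eqref{eq:binomial}, the bound $M$ is $(R(1,1)+o(1))K$. However, the burst permanently switches on the same $K$ or more outputs in every execution, and $K$ further outputs are needed to locate the last spike. So at least $2K$ outputs are required. It would be interesting to find a formula that covers such inhomogeneous sets as well.

Two further questions remain. First, we have made no attempt to optimize the $o(n)$ terms, and we do not know whether time $0$ has a larger second order cost than time $1$ when $H>2r$. Second, with several input neurons, one input can switch an output on and another can switch it off. The outputs are then no longer write-once, and our lower bound does not apply. What is the cost of recording a population of spike trains in time $0$?

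\end{document}
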